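\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1}.}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\score}{\operatorname{score}}
\newcommand{\vol}{\operatorname{vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Two Dimensions Are Necessary and Sufficient\\ for Encoding Rules by Subgraph Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks for relation prediction are often justified by the logical rules they can represent. Teru, Denis and Hamilton showed that their model, GraIL, encodes a single path rule with one-dimensional embeddings. Later work on related models covers graded modal logic, which adds branching, negation and counting, but with a dimension that grows with the rule. Here, we show that the unmodified GraIL architecture encodes every graded modal rule with two-dimensional embeddings and linearly many layers, on graphs of all sizes. The dimension is optimal: one fixed Horn rule in this class cannot be encoded in dimension one at any depth. We also determine the trade-off between the two resources. For $2\le d\le m$ and $k\ge3$, a set of $m$ path rules of length $k$ requires $\Theta(mk/d)$ layers of dimension $d$ in the worst case. Both lower bounds allow arbitrary real weights and unlimited precision.
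\end{abstract}

\section{Introduction}

A knowledge graph records facts as labeled edges between entities, and relation prediction asks which edges are missing. A predictor that is to work on unseen entities has to rely on patterns that do not name them. The standard example is a \emph{path rule}
\begin{equation}\label{eq:path}
r_t(X,Y)\leftarrow r_1(X,Z_1)\wedge r_2(Z_1,Z_2)\wedge\dots\wedge r_k(Z_{k-1},Y).
\end{equation}
\citet{teru} introduced GraIL, a graph neural network (GNN) that scores a candidate edge from the subgraph enclosing it. Their main theorem states that $k$ layers of dimension $d=1$ encode any one rule of the form \eqref{eq:path}.

Many useful rules are not paths. For example:
\begin{equation}\label{eq:example}
\begin{split}
\texttt{can\_review}(X,Y)\leftarrow{}&\neg\,\texttt{wrote}(X,Y)\\
&\wedge\ \exists^{\ge2}Z\,\big(\texttt{wrote}(X,Z)\wedge\texttt{cites}(Z,Y)\big).
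\end{split}
\end{equation}
This rule belongs to graded modal logic, which GNNs are known to express \citep{barcelo,huang,qiu}. Those constructions, however, give each subformula its own coordinate. They extend the class of rules and lose the fixed dimension.

Keeping the dimension fixed is not routine. A GraIL update is a single ReLU layer without bias. Its attention gate is a sigmoid and never closes completely, so many irrelevant neighbors can overwhelm whatever a node has stored.

\xhdr{Present work}
We prove that $d=2$ suffices for every graded modal rule, with a hidden layer of size two in the attention network as well (Theorem~\ref{thm:two}). We then show that $d=1$ does not suffice, however deep the model is (Theorem~\ref{thm:one}). Finally, we find the depth that sets of path rules require in each dimension (Theorem~\ref{thm:trade}). This shows that the depth in Theorem~\ref{thm:two} is optimal up to a constant factor. It also shows that the rule-counting corollary of \citet{teru} is false as stated, and Theorem~\ref{thm:two} supplies a correct replacement.

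\section{Related Work}

\xhdr{Logical expressiveness}
The closest results are the translation of graded modal logic into GNNs by \citet{barcelo} and its versions for relation prediction by \citet{huang} and \citet{qiu}. We take our rule language, and the idea of evaluating subformulas bottom-up, from these papers. Table~\ref{tab} compares the resources used. Networks of growing dimension also express richer counting logics \citep{nunn}, which we do not treat. \citet{survey} survey the area.

\begin{table}[t]
\centering
\caption{Resources for encoding rules on graphs of all sizes.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
 & Rules & Dimension & Layers\\
\midrule
Teru et al. & one path of length $k$ & $1$ & $k$\\
Huang et al.; Qiu et al. & graded modal $\varphi$ & $O(|\varphi|)$ & $O(|\varphi|)$\\
Theorems \ref{thm:two} and \ref{thm:one} & graded modal $\varphi$ & $2$ (optimal) & $O(|\varphi|)$\\
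Theorem \ref{thm:trade} & $m$ paths of length $k\ge3$ & $2\le d\le m$ & $\Theta(mk/d)$\\
\bottomrule
\end{tabular}
\end{table}

\xhdr{Low-dimensional GNNs}
With an analytic non-polynomial activation, one coordinate separates all graphs that color refinement separates \citep{amir,bravo}. This gives distinct outputs on distinct inputs, but no network that decides a given rule from those outputs. \citet{rg} simulate general message-passing algorithms by recurrent GNNs, which receive the graph size and run for a number of steps that depends on it. They use the idea of \citet{ss} of storing a stack in one number, and we borrow it too. Our task is to carry it out within two coordinates of a GraIL layer.

\xhdr{Lower bounds}
\citet{loukas} bounds the product of width and depth through communication complexity, which counts the bits in a message. Our embeddings can hold arbitrarily many bits, so we use the geometry of summation instead. \citet{wagstaff} bound the dimension needed for sum pooling of continuous inputs, whereas our inputs are discrete. Graphs with very large degrees have been used to prove other limitations of GNNs \citep{rtg,khalife}, and our proof for $d=1$ follows that general strategy.

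\section{Proposed Approach}

We leave the architecture unchanged and treat its layers as instructions of a small machine that runs at every node. We first fix the model and the rules, and then state the results.

\subsection{Model Details}

\xhdr{Step 1: input graph}
Fix a finite set of relations, a target relation $r_t$ and a radius $K\ge1$. An \emph{input graph} is a finite knowledge graph with distinct target nodes $u,v$ and the target edge $(u,r_t,v)$. Every other node must lie within undirected distance $K$ of each target, along a path avoiding the other target. Such a graph is its own enclosing subgraph.

\xhdr{Step 2: labels}
A node is labeled by its two distances to $u$ and $v$. The targets have the labels $(0,1)$ and $(1,0)$. The initial embedding $\mathbf h^0_t$ concatenates the one-hot codes of the two entries. In particular, the constant $1$ and the indicators of $t=u$ and $t=v$ are linear functions of $\mathbf h_t^0$.

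\xhdr{Step 3: scoring}
A model of dimension $d$ and depth $L$ computes $\mathbf h_t^l\in\mathbb R^d$ by
\[
\mathbf h_t^l=\relu\Big(\mathbf W^l_{\rm self}\mathbf h_t^{l-1}+\sum_{(s,r,t)}\alpha_r^l(\mathbf h_s^{l-1},\mathbf h_t^{l-1})\,\mathbf W_r^l\mathbf h_s^{l-1}\Big),\qquad 1\le l\le L.
\]
The sum runs over the edges entering $t$, the direction used in the proof of \citet{teru}. The gate $\alpha_r^l$ is the logistic sigmoid $\sigma$ applied to a network with one hidden ReLU layer. This network has biases and also reads embeddings of $r$ and $r_t$. The output $\score(u,r_t,v)$ is an affine function of $\mathbf h_u^L$, $\mathbf h_v^L$ and the mean of all $\mathbf h_t^L$. Its constant term comes from the embedding of $r_t$.

\subsection{Rules}

\emph{Graded modal formulas} are generated by
\[
\varphi::=X\mid Y\mid\neg\varphi\mid\varphi\wedge\varphi\mid\Diamond_S^{\ge n}\varphi ,
\]
where $S$ is a set of relations and $n\ge1$. The atom $X$ holds only at $u$, and $Y$ holds only at $v$. The formula $\Diamond_S^{\ge n}\varphi$ holds at $t$ if there are at least $n$ edges $(s,r,t)$ with $r\in S$ and $\varphi$ true at $s$. We omit $n$ when it is $1$, omit $S$ when it contains all relations, and use $\vee$ and $\top$ as abbreviations. The size $|\varphi|$ is the number of nodes in the syntax tree.

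A \emph{graded modal rule} has the form $r_t(X,Y)\leftarrow\exists T\,\varphi(T)$. For example, rules \eqref{eq:path} and \eqref{eq:example} correspond to
\[
Y\wedge\Diamond_{r_k}\cdots\Diamond_{r_1}X
\qquad\text{and}\qquad
Y\wedge\neg\Diamond_{\texttt{wrote}}X\wedge\Diamond^{\ge2}_{\texttt{cites}}\Diamond_{\texttt{wrote}}X .
\]
A \emph{Horn rule} has an existentially quantified conjunction of atoms as its body. As in the proof of \citet{teru}, a body is evaluated with $X=u$ and $Y=v$ in the graph that the GNN receives, and different variables may take the same value.

A model \emph{encodes} a rule if, on every input graph, the score is non-zero exactly when the body holds. It encodes a set of rules if the score is non-zero exactly when some body holds.

\subsection{Theoretical Analysis}

Our main result is that the dimension need not depend on the rule.

\begin{theorem}\label{thm:two}
Consider GraIL with $d=2$ and two hidden units in each attention network.
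\begin{enumerate}
\item[(a)] Every graded modal rule $r_t(X,Y)\leftarrow\exists T\,\varphi(T)$ is encoded by such a model with $O(|\varphi|)$ layers.
\item[(b)] For all formulas $\varphi_1,\dots,\varphi_m$ there is such a model with $O(\sum_i|\varphi_i|)$ layers that satisfies, on every input graph,
\[
\score(u,r_t,v)=|\{i:\varphi_i\text{ holds at }v\}|.
\]
\end{enumerate}
The implied constants are absolute.
\end{theorem}

The proof is in Appendix~\ref{app:two}. Each node holds a pair $(x,Ax)$, where $x$ stores a stack of truth values and $A$ is one working bit. To overcome the leaking gate, we send every message twice. It is first added with a gate that depends on a test, and then subtracted with the constant gate $1/2$. Edges that fail the test cancel exactly, however many there are.

Models often add an inverse edge $(t,r^{-1},s)$ for each edge $(s,r,t)$. In that setting Theorem~\ref{thm:two} reaches every Horn rule that a larger dimension could reach.

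\begin{corollary}\label{cor:horn}
Suppose that inverse edges are added. Let $\mathcal R$ be a Horn rule whose body, read as a graph on its variables together with the target edge, is an input graph. If GraIL encodes $\mathcal R$ in some dimension and at some depth, then it encodes $\mathcal R$ with $d=2$ and a depth linear in the number of atoms.
\end{corollary}

We return to the model without inverse edges and show that two is the smallest possible dimension.

\begin{theorem}\label{thm:one}
No GraIL model with $d=1$ encodes the Horn rule
\begin{equation}\label{eq:hard}
r_t(X,Y)\leftarrow e(Y,T)\wedge\bigwedge_{i=1}^5\big(a_i(X,Z_i)\wedge c(Z_i,T)\big),
\end{equation}
where $r_t,e,c,a_1,\dots,a_5$ are distinct relations. This holds for every depth, every radius $K\ge1$, and attention networks of any size.
\end{theorem}

Rule \eqref{eq:hard} is graded modal, with $\varphi=\Diamond_eY\wedge\bigwedge_i\Diamond_c\Diamond_{a_i}X$, so dimension two encodes it. A deep scalar model might try to check the branches one at a time, using cancellation or nearly closed gates to protect its earlier findings. Appendix~\ref{app:one} excludes this by using graphs whose degrees grow so quickly that the terms of an update lie on different scales.

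The next result says how much depth a larger dimension can save.

\begin{theorem}\label{thm:trade}
Let $K\ge2$, $k\ge3$ and $m\ge1$.
\begin{enumerate}
\item[(a)] For $d\ge3$, every set of $m$ path rules of length $k$ is encoded with $k\lceil m/(d-2)\rceil$ layers of dimension $d$.
\item[(b)] There are $m$ path rules of length $k$, over a vocabulary of $mk+2$ relations, such that every model encoding this set satisfies
\[
dL\ge m(k-2)-2,
\]
whatever the size of its attention networks.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:two}, this gives worst-case depth $\Theta(mk/d)$ for $2\le d\le m$. The depth is $(1+o(1))\,mk/d$ when $k$, $d$ and $m/d$ all tend to infinity. The idea behind (b) is that a node learns about the multiplicities of its neighbors only through $dL$ adaptive linear measurements. Appendix~\ref{app:trade} shows that the model needs at least $p$ measurements to tell whether $p$ multiplicities are all positive.

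Corollary~1 of \citet{teru} asserts that $d=1$ and $k$ layers give a score proportional to the number of satisfied path rules. Part (b) contradicts this already for $m=k=4$. Theorem~\ref{thm:two}(b) recovers the conclusion with $d=2$ and $O(mk)$ layers. Their theorem for a single rule is unaffected.

\subsection{Inference Complexity}

On a graph with nodes $V$ and edges $E$, the model of Theorem~\ref{thm:two}(a) performs $O(|\varphi|(|V|+|E|))$ real operations, and each embedding consists of two numbers. We assume exact arithmetic. One of the two numbers stores up to $O(|\varphi|)$ truth values, so the construction saves dimensions but does not save bits.

\section{Conclusion}

Two is the least dimension in which GraIL encodes all graded modal rules. On sets of path rules, further dimensions reduce the worst-case depth proportionally. These results concern representation, and they do not say whether training finds the required parameters. It also remains open whether Theorem~\ref{thm:one} holds with inverse edges, or with a score that reads all intermediate layers.

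\appendix

\section{Proof of Theorem \ref{thm:two}}\label{app:two}

We must evaluate a formula with two coordinates and linearly many layers. Three lemmas prepare the proof.

Choose $0<\eta<1$ such that $(1+\eta)^2(n-1)<n$ for every threshold $n$ in the given formulas. Between instructions, each embedding has the form
\[
\mathbf h_t=(x_t,y_t)=(x_t,A_tx_t),\qquad x_t\in[1,1+\eta],\quad A_t\in\{0,1\}.
\]
At each step, $x_t$ will range over a finite set of \emph{possible values} that does not depend on the graph. A \emph{source} is a node with no incoming edge. The node $v$ is never a source.

\begin{lemma}\label{lem:instr}
Each of the following instructions takes at most five layers.
\begin{itemize}
\item $\mathrm{Not}$ replaces $A_t$ by $1-A_t$.
\item $\mathrm{Mul}(\mu)$ multiplies $x_t$ by $\mu>0$ at the nodes with $A_t=1$, provided the results lie in $[1,1+\eta]$.
\item $\mathrm{Count}(S,\lambda,n)$, for an affine function $\lambda$, keeps $x_t$ and sets $A_t=1$ exactly when at least $n$ edges $(s,r,t)$ have $r\in S$ and $\lambda(\mathbf h_s,\mathbf h_t)>0$.
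\end{itemize}
\end{lemma}

\begin{proof}
The first two are the linear maps $(x,y)\mapsto(x,x-y)$ and $(x,y)\mapsto(x+(\mu-1)y,\mu y)$, with all $\mathbf W_r=0$.

For Count, the embeddings take finitely many values, so we may rescale $\lambda$ until $\lambda>0$ implies $\lambda\ge1$. Then $\chi=\relu(\lambda)-\relu(\lambda-1)$ is the indicator of $\lambda>0$. Two hidden units therefore give the gate
\[
\sigma(-\chi\ln3)=\tfrac12-\tfrac14\chi .
\]
Let $\gamma=(1+\eta)/n$ and put $\mathbf W_r=0$ for $r\notin S$. The first layer uses this gate, $\mathbf W_{\rm self}(x,y)=(x,x)$, and $\mathbf W_r(x,y)=(0,4\gamma x)$ for $r\in S$. It produces the second coordinate $x_t+\gamma\sum(2-\chi)x_s>0$, where the sum runs over incoming $S$-edges. The second layer uses the gate $1/2$, $\mathbf W_{\rm self}=I$, and $\mathbf W_r(x,y)=(0,-4\gamma x)$ for $r\in S$. The first coordinate is unchanged, and the second becomes
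\[
y_t=\relu\Big(x_t-\gamma\sum\chi\,x_s\Big).
\]
If at least $n$ terms have $\chi=1$, we subtract at least $1+\eta$, so $y_t=0$. Otherwise we subtract at most $(1+\eta)^2(n-1)/n<1$, and $y_t$ is one of finitely many positive numbers. Let $\delta$ be the least of them.

Repeat the two layers with all relations, $\gamma=2$ and $\lambda=1-y_t/\delta$. A node with $y_t=0$ has an incoming edge, and $\chi=1$ on all its incoming edges, so its second coordinate is again $0$. At every other node $\chi=0$ on all incoming edges, and the second coordinate becomes $x_t$. A final Not completes the instruction.
\end{proof}

For $1<\theta<2$ we use two affine functions of an embedding $(x,y)=(x,Ax)$:
\begin{align*}
\lambda^+_\theta&=x+y-\theta, &&\text{positive iff $A=1$ or $x>\theta$},\\
\lambda^-_\theta&=\theta-2x+y, &&\text{positive iff $A=1$ and $x<\theta$}.
\end{align*}

\begin{lemma}\label{lem:load}
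Let $f$ be a Boolean function on the possible values of $x$ that changes value $q$ times as $x$ increases, and let $\beta\in\{0,1\}$. There is an instruction $\mathrm{Load}(f,\beta)$ with $O(q+1)$ layers that keeps $x_t$, sets $A_t=f(x_t)$ at non-sources, and sets $A_t=\beta$ at sources.
\end{lemma}

\begin{proof}
Use Count with all relations, $n=1$, and a function $\lambda$ of $\mathbf h_t$ alone. This sets $A_t=1$ exactly at the non-sources with $\lambda(\mathbf h_t)>0$. Begin with $\lambda=\pm1$, so that non-sources hold the value of $f$ at the least possible $x$. Then visit the changes of $f$ in increasing order. At each change, choose $\theta$ strictly between the two possible values concerned. Apply $\lambda^+_\theta$ if $f$ changes to $1$, and $\lambda^-_\theta$ otherwise. This gives $\mathrm{Load}(f,0)$. For $\beta=1$, use $\mathrm{Load}(1-f,0)$ followed by Not.
\end{proof}

\xhdr{Memory}
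Fix a sufficiently large integer $H$, and define $\rho>1$ by $\rho^{2^{H+4}}=1+\eta$. We store binary digits $b_0,\dots,b_{H+3}$ as
\[
x=\rho^{\sum_jb_j2^j}.
\]
The digits $b_{H+1}$, $b_{H+2}$ and $b_{H+3}$ are flags for being $v$, being $u$ and being a source, respectively. The other digits start at zero. The first layer sets the two target flags and $A=0$, which is a linear function of the label. Then $\mathrm{Load}(0,1)$ and $\mathrm{Mul}(\rho^{2^{H+3}})$ set the source flag.

When $b_j=0$ everywhere, $\mathrm{Mul}(\rho^{2^j})$ \emph{writes} $A$ into $b_j$. The pair $\mathrm{Load}(b_j,0)$, $\mathrm{Mul}(\rho^{-2^j})$ \emph{erases} $b_j$. From now on Mul is only used when sources have $A=0$, so their digits never change. Hence there is $\theta^*\in(1,2)$ such that $x_t>\theta^*$ if $t=u$ and $u$ is a source, and $x_t<\theta^*$ in every other case.

\begin{lemma}\label{lem:eval}
Suppose that $j+2|\varphi|\le H$ and that $b_j=\dots=b_H=0$ at all nodes. There is a program $\mathrm{Eval}(\varphi,j)$ with $O(|\varphi|)$ layers that sets $b_j$ to the truth value of $\varphi$ at every non-source. All other digits end with their original values.
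\end{lemma}

\begin{proof}
We use induction on $\varphi$. First evaluate its immediate subformulas, if any, into $b_{j+1}$ and then $b_{j+2}$. Next, put the truth value of $\varphi$ into $A$ at non-sources, with $A=0$ at sources, as follows.

If $\varphi$ is an atom, a negation or a conjunction, its value is a function of the flags and of $b_{j+1},b_{j+2}$. One Load suffices.

Let $\varphi=\Diamond_S^{\ge n}\psi$. At a source, $Y$ and all diamonds are false. Thus $\psi$ has a fixed truth value $\beta_0$ at all sources other than $u$, and a fixed value $\beta_1$ at $u$ when $u$ is a source. Apply $\mathrm{Load}(b_{j+1},\beta_0)$. Now $A$ is the truth value of $\psi$ at every node with $x<\theta^*$. Put $\lambda=\lambda^+_{\theta^*}(\mathbf h_s)$ if $\beta_1=1$, and $\lambda=\lambda^-_{\theta^*}(\mathbf h_s)$ otherwise. Then $\lambda>0$ exactly when $\psi$ holds at $s$, so $\mathrm{Count}(S,\lambda,n)$ gives the required bit.

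Finally, write $A$ into $b_j$, and erase $b_{j+2}$ and $b_{j+1}$.

Outside the recursive calls, $b_{j+3},\dots,b_H$ vanish, and each loaded function depends only on the three flags and $b_j,b_{j+1},b_{j+2}$. These are the six most significant digits in use, so the function changes value at most $63$ times. Each node of the syntax tree therefore costs $O(1)$ layers.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
(a) Let $\varphi'=\Diamond\varphi\vee(\varphi\wedge\Diamond\top)$. This formula is false at sources. Every source has an outgoing edge, so $\varphi'$ holds somewhere exactly when $\varphi$ does. Run $\mathrm{Eval}(\varphi',0)$ and $\mathrm{Load}(b_0,0)$, and take the mean of the second coordinates as the score.

(b) Choose $j$ with $2^j>m$, and use the digits below $j$ as a counter. For each $i$, run $\mathrm{Eval}(\varphi_i,j)$, $\mathrm{Load}(b_j,0)$ and $\mathrm{Mul}(\rho^{1-2^j})$. This adds the truth value of $\varphi_i$ to the counter and clears $b_j$. In the end $x_v=\rho^{2^{H+1}+\beta}$, where $\beta$ is the number of formulas true at $v$.

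Choose $\kappa>0$ with $1+\kappa m<\rho^{2^{H+1}}$. For $b=0,\dots,m$, apply $\mathrm{Load}(f,0)$ with $f$ the indicator of $x=\rho^{2^{H+1}+b}$, and use Mul to move this value to $1+\kappa b$. No value is moved twice, and this takes $O(m)$ layers. The score $(x_v-1)/\kappa$ equals $\beta$.
\end{proof}

\section{Proof of Corollary \ref{cor:horn}}

We use the classical fact that message passing cannot distinguish covers of a graph \citep{angluin}. Let $B$ be the graph of the body, and call $B-\{X,Y\}$ its \emph{interior}. Take the free group with one generator for each interior edge. Free groups are residually finite, so there is a finite quotient $\Gamma$ in which no non-empty reduced word of length at most $|V(B)|$ is trivial.

Build a graph $\tilde B$ with targets $u,v$ and a node $(z,g)$ for each interior node $z$ and each $g\in\Gamma$. An interior edge $(z,r,z')$ with generator $\gamma$ gives the edges $((z,g),r,(z',g\gamma))$. Join $(z,g)$ to $u,v$ as $z$ is joined to $X,Y$, and keep the edges among the targets. A cycle in the interior of $\tilde B$ spells a non-empty reduced word that is trivial in $\Gamma$. Hence this interior has no undirected cycle of length at most $|V(B)|$, where loops and parallel edges count as cycles.

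Let $B_0$ be built in the same way with every generator replaced by the identity. Paths lift and project, so $\tilde B$ and $B_0$ are input graphs in which $(z,g)$ has the label of $z$. By induction on the layer, the embedding of $(z,g)$ is independent of $g$, and all embeddings agree in the two graphs. The scores are therefore equal. The body holds in $B_0$, so if any model encodes $\mathcal R$, it also holds in $\tilde B$.

Let $B'$ be the image of a match in $\tilde B$. It is connected, has no more edges than $B$, and its interior is a forest. The match and the projection are homomorphisms $B\to B'$ and $B'\to B$ that preserve the targets. Thus $B'$ is an equivalent body.

Root each tree of the forest at a node adjacent to a target, and regard this root as a child of that target. Assign formulas from the leaves upwards. The formula of a node is the conjunction of $\Diamond_r\psi$ for each child with formula $\psi$, and of $\Diamond_rX$ or $\Diamond_rY$ for each edge joining the node to a target. Here $r$ is the relation of the edge or its inverse, according to the direction. The targets receive formulas $\varphi_X,\varphi_Y$ of linear total size. The body is then expressed by $Y\wedge\varphi_Y\wedge\Diamond_{r_t}(X\wedge\varphi_X)$, and Theorem~\ref{thm:two} applies. \qed

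\section{Proof of Theorem \ref{thm:one}}\label{app:one}

Suppose that a model with $d=1$ and depth $L$ encodes rule \eqref{eq:hard}. We describe its behavior on a family of graphs in four lemmas, and then derive a contradiction.

\xhdr{Typed graphs}
A \emph{typed graph} consists of $u$, $v$, the target edge, and typed nodes joined by $c$-edges with no directed cycle. A node of type $j\in\{1,\dots,5\}$ receives an $e$-edge from $v$, and an $a_i$-edge from $u$ for each $i\ne j$. There are no other edges. The \emph{children} of a node are the nodes that send it a $c$-edge. A node is \emph{mixed} if it has children of two different types. All typed nodes have label $(1,1)$, so typed graphs are input graphs. The body of \eqref{eq:hard} holds exactly when some node is mixed.

The embeddings of $u$ and $v$ are the same in all typed graphs. The value of a node $t$ of type $j$ therefore evolves as
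\begin{equation}\label{eq:scalar}
x_t^l=\relu\Big(\underbrace{w_lx_t^{l-1}+g_j^l(x_t^{l-1})}_{\text{own term}}+\underbrace{W_l\sum_{s\text{ child of }t}\alpha_l(x_s^{l-1},x_t^{l-1})\,x_s^{l-1}}_{\text{message term}}\Big).
\end{equation}
Here $g^l_j$ collects the messages from $u$ and $v$. It is a linear combination of sigmoids of piecewise linear functions, and in particular it is bounded. The first layer also has this form, with $x_t^0=1$, $w_1=1$, and constant $g_j^1$ and $\alpha_1$.

Let $l_0\ge2$ be the first layer with $w_l\le0$, or $L+1$ if there is none. Since $u$ has no incoming edge, its embedding is zero from time $l_0$ on. Thus
\begin{equation}\label{eq:blind}
g_j^l\text{ does not depend on $j$ when }l>l_0 .
\end{equation}

\begin{lemma}\label{lem:const}
There is a number $x^*$ with the following property. In a typed graph without mixed nodes, every typed node has final value $x^*$. If one mixed node with no outgoing edge is added, its final value differs from $x^*$.
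\end{lemma}

\begin{proof}
Let $\omega$ be the weight of the mean in the score, and let $x^*=(h_u^L+h_v^L)/2$. The graph with no typed nodes has score zero. Hence a typed graph with node set $V$ has score $\frac{\omega}{|V|}\sum_{t\text{ typed}}(x_t^L-x^*)$. Some typed graph satisfies the body, so $\omega\ne0$. Now add the typed nodes one at a time, children first. Earlier values are unaffected, and the score stays zero until a mixed node is added, at which point it becomes non-zero.
\end{proof}

\xhdr{Chains}
Let $N_1=n$ and $N_{i+1}=2^{2^{N_i}}$. All statements below concern large $n$, and ``bounded'' means bounded as $n\to\infty$. \emph{Chain $j$} has levels $0,\dots,L+1$, all of type $j$. Level $0$ is a single node $P$, and level $i\ge1$ has $N_i$ nodes. The children of a node are all the nodes of the next level.

An \emph{extension} of chain $j$ adds a node $z$ of a type $j'\ne j$ and a node $P'$ of type $j$. The node $P'$ belongs to level $0$, and its children are $z$ and the children of $P$. There are two versions.
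\begin{itemize}
\item In the \emph{attached} extension, $z$ belongs to level $1$, and its children are the nodes of level $2$.
\item In the \emph{detached} extension, $z$ is taken from level $1$ of a separate chain $j'$, whose parameter $n'$ is large but fixed. Its values do not depend on $n$, and it belongs to no level of the extended chain.
\end{itemize}
In both versions $P'$ is the only mixed node, so Lemma~\ref{lem:const} gives
\begin{equation}\label{eq:sep}
x_P^L=x^*\ne x_{P'}^L .
\end{equation}

\xhdr{States}
Write $\mathsf L_k$ for any quantity of the form $N_k^{1+o(1)}$, and $\mathsf S_k$ for any quantity of the form $\exp(-N_k^{1+o(1)})$. In the list
\[
\mathsf L_{k+1},\quad\mathsf L_k,\quad1,\quad\mathsf S_k,\quad\mathsf S_{k+1}
\]
each entry is negligible compared with the previous one. For $p\ge1$, a node of level $i$ is in state
\begin{itemize}
\item $\mathsf H(p)$ if its value is $\mathsf L_{i+p}$;
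\item $\mathsf B(\xi,\epsilon,p)$ if its value is $\xi+\epsilon\,\mathsf S_{i+p}$, where $\xi\ge0$ is fixed and $\epsilon\in\{-1,0,1\}$.
\end{itemize}
A $\mathsf B$-state with $\epsilon=0$ is called \emph{constant}, and $p$ is then irrelevant. At time $l$ we consider only the levels $i\le L+1-l$, which the end of the chain has not yet influenced. We will have $p\le l$ in non-constant states, so all indices are at most $L+1$. A chain or an extension is \emph{aligned} if all nodes in these levels are in one state.

For $x_s,x\ge0$, a hidden unit of a gate satisfies $\relu(ax_s+bx+b')=\relu(a)\,x_s+O(1+x)$. So there is a constant $\zeta_l$ with
\begin{equation}\label{eq:gate}
\alpha_l(x_s,x)=\sigma\big(\zeta_lx_s+O(1+x)\big).
\end{equation}
Layer $l$ is a \emph{flood} for a state if $W_l\ne0$ and either the state is a $\mathsf B$-state with $\xi>0$, or it is an $\mathsf H$-state and $\zeta_l\ge0$.

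\begin{lemma}\label{lem:step}
Suppose that a node $t$ of level $i$ and type $j$ has $N_{i+1}$ or $N_{i+1}+1$ children in level $i+1$, and that $t$ and these children are in one state at time $l-1$.
\begin{enumerate}
\item[(a)] If layer $l$ is a flood, the next state of $t$ does not depend on $j$ or $i$. It is the constant $0$ if $W_l<0$. If $W_l>0$, it is $\mathsf H(1)$ after a $\mathsf B$-state and $\mathsf H(p+1)$ after $\mathsf H(p)$. This remains true if $t$ has one further child with bounded value. In the case of a $\mathsf B$-state, the value of $t$ itself need only be bounded.
\item[(b)] Otherwise, the next state is determined by the present state, the layer and $g_j^l$. More precisely:
\begin{itemize}
\item A constant state has message term zero and leads to a constant state.
\item $\mathsf H(p)$ leads to $\mathsf H(p)$ if $w_l>0$, and to the constant $0$ if $w_l<0$. If $w_l=0$, it leads to $\mathsf B(\xi,\epsilon,p+\delta)$, where $\delta\in\{0,1\}$ and $(\xi,\epsilon,\delta)$ does not depend on $p$.
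\item If $W_l=0$, then $\mathsf B(\xi,\epsilon,p)$ leads to $\mathsf B(\xi',\epsilon',p)$, where $(\xi',\epsilon')$ depends neither on $p$ nor on the children.
\end{itemize}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $k=i+p$, so that $t$ has at most $N_k+1$ children in level $i+1$. We first estimate the sum in the message term.

In a $\mathsf B$-state the arguments of the gate are bounded, so the gate is bounded away from zero. The sum is $\Theta(N_{i+1})$ if $\xi>0$. If $\xi=0$, it is $\mathsf S_{k+1}$ when $\epsilon=1$ and zero when $\epsilon=0$.

In state $\mathsf H(p)$, the node has value $\mathsf L_k=o(\log N_{k+1})$ and its children have values $\mathsf L_{k+1}$. If $\zeta_l\ge0$, then \eqref{eq:gate} gives $N_{k+1}^{-o(1)}\le\alpha_l\le1$, and the sum is $\mathsf L_{k+1}$. If $\zeta_l<0$, then $\alpha_l=\exp((\zeta_l+o(1))x_s)$, and the sum is $\mathsf S_{k+1}$.

In a flood, the message term therefore dominates both the own term and any additional bounded message. This proves (a). In every other case the message term is zero or $\operatorname{sign}(W_l)\,\mathsf S_{k+1}$.

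Now consider the own term. On each side of a finite point $\xi$, the function $x\mapsto w_lx+g_j^l(x)$ agrees with a function analytic at $\xi$. On that side its increment is either identically zero or asymptotic to $C|x-\xi|^q$, with $C\ne0$ and $q\ge1$. Hence it maps $\xi+\epsilon\,\mathsf S_k$ to $\xi'+\epsilon'\,\mathsf S_k$, where $\xi'\in\mathbb R$ and $\epsilon'$ depend only on the function and on $(\xi,\epsilon)$. Moreover, $\epsilon=0$ gives $\epsilon'=0$.

For large $x$, each sigmoid in $g_j^l$ has an affine argument. It is thus constant or a convergent power series in some $e^{-\kappa x}$ with $\kappa>0$. Taking the first non-zero term of the combined series shows that $g_j^l(x)-g_j^l(\infty)$ is either eventually zero or asymptotic to $Ce^{-\kappa'x}$, with $C\ne0$ and $\kappa'>0$. So at $x=\mathsf L_k$ the own term is $\operatorname{sign}(w_l)\,\mathsf L_k$ if $w_l\ne0$. If $w_l=0$, it is $\xi'+\epsilon'\,\mathsf S_k$, with $(\xi',\epsilon')$ determined by $g_j^l$.

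A message term $\pm\mathsf S_{k+1}$ is absorbed by $\pm\mathsf L_k$ or by $\pm\mathsf S_k$. If the own term is constant, the message term supplies the correction instead. In each case the sign of the total is determined, and applying ReLU gives (b).
\end{proof}

All nodes start with value $1$, so Lemma~\ref{lem:step} shows that each unextended chain is aligned at all times. We may therefore speak of its state and its floods.

\begin{lemma}\label{lem:late}
No attached extension is aligned at a time $l$ with $l_0\le l\le L$.
\end{lemma}

\begin{proof}
By \eqref{eq:blind} and Lemma~\ref{lem:step}, it would stay aligned until time $L$. The final state of $P$ is the constant $x^*$, so $P'$ would also end with value $x^*$. This contradicts \eqref{eq:sep}.
\end{proof}

\begin{lemma}\label{lem:early}
At each time $l<l_0$, every extension satisfies one of the following:
\begin{enumerate}
\item[(i)] the chain is in a constant state, and $z$ and $P'$ have bounded values;
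\item[(ii)] the extension is aligned in an $\mathsf H$-state.
\end{enumerate}
Moreover, (i) is preserved by every layer that is not a flood, including layers $l\ge l_0$.
\end{lemma}

\begin{proof}
Condition (i) holds initially. By Lemma~\ref{lem:step}(a), a flood leads from either condition to (i) or (ii). Consider a layer that is not a flood. Under (i), the nodes of the chain send zero messages, and $P'$ receives one bounded message from $z$. So (i) persists. Under (ii) and before $l_0$, we have $w_l>0$. The own term then dominates, even if a detached $z$ adds a bounded message. So (ii) persists.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:one}]
By Lemma~\ref{lem:early}, each of the five chains is in a constant state or an $\mathsf H$-state at time $l_0-1$.

\xhdr{Case 1: two chains $j,j'$ are in constant states}
Neither has a flood at a layer $l\ge l_0$. Indeed, condition (i) would hold until the first such flood. Lemma~\ref{lem:step}(a) would then align an attached extension, contrary to Lemma~\ref{lem:late}.

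Let $f_j$ be the last flood of chain $j$, or $0$ if there is none. Define $f_{j'}$ likewise, and assume $f_j\ge f_{j'}$. Before $l_0$, only a flood can end an $\mathsf H$-state. Hence the last flood of either chain has $W_l<0$, and that chain is in constant states from then on. In particular, level $1$ of either chain sends zero messages at all layers after $f_j$.

Take the detached extension of chain $j$ by type $j'$. At time $f_j$, the nodes $P$ and $P'$ both have value $0$, or both have value $1$ if $f_j=0$. They have the same type and afterwards receive zero messages from their children. Their final values are equal, contradicting \eqref{eq:sep}.

\xhdr{Case 2: at least four chains are in $\mathsf H$-states}
Then $l_0\le L$, since $P$ must end with value $x^*$. If layer $l_0$ is a flood for $\mathsf H$-states, or if $w_{l_0}<0$, an attached extension is aligned at time $l_0$. So $w_{l_0}=0$, and this layer is not a flood.

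Let $l_1\in[l_0,L]$ be maximal such that $W_l=0$ for all $l_0<l\le l_1$. Consider an attached extension of one of the four chains. It is aligned in some state $\mathsf H(p)$ at time $l_0-1$. By Lemma~\ref{lem:step}(b), its nodes of any type $j$ are in state $\mathsf B(\xi_j,\epsilon_j,p+\delta_j)$ at time $l_1$. Here $\delta_j\in\{0,1\}$, and the triple $(\xi_j,\epsilon_j,\delta_j)$ depends only on $j$.

If $l_1=L$, then $P$ and $P'$ end in the same state, contradicting \eqref{eq:sep}. So $W_{l_1+1}\ne0$. If $\xi_j>0$ for one of the four types, layer $l_1+1$ is a flood for chain $j$. The values of $z$ and $P'$ are bounded, so this flood aligns an attached extension, contrary to Lemma~\ref{lem:late}.

Thus $\xi_j=0$ for all four types. Values are non-negative, so only three possibilities remain: $\epsilon_j=0$, or $(\epsilon_j,\delta_j)=(1,0)$, or $(\epsilon_j,\delta_j)=(1,1)$. Two of the four types, say $j$ and $j'$, share a possibility. The attached extension of chain $j$ by type $j'$ is then aligned at time $l_1$, again contrary to Lemma~\ref{lem:late}.
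\end{proof}

\section{Proof of Theorem \ref{thm:trade}}\label{app:trade}

The lower bound rests on two lemmas. Call a set or function \emph{definable} if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. All operations of GraIL are definable. This structure is o-minimal \citep{wilkie}. Consequently, every definable $B\subseteq\mathbb R^q$ is Borel, and there is a constant $C$ such that every axis-parallel line meets $B$ in a union of at most $C$ points and intervals \citep[Chapter~3]{dries}.

The first lemma is a lattice estimate in the style of \citet{davenport}. Write $B^+=B+[-1,1]^q$.

\begin{lemma}\label{lem:thin}
If $B\subseteq\mathbb R^q$ is definable and contains no integer point, then $\vol(B^+\cap[-N,N]^q)=O(N^{q-1})$.
\end{lemma}

\begin{proof}
Thickening a definable set by $[-1,1]$ in one coordinate adds bounded length on each line in that direction. By Fubini's theorem, it adds volume $O(N^{q-1})$ inside $[-N,N]^q$. Doing this for each coordinate shows that $E^+\setminus E$ has volume $O(N^{q-1})$ in the cube, for every definable $E$. Apply this to $E=B$ and to $E=\mathbb R^q\setminus B$. The latter set contains $\mathbb Z^q$, so in that case $E^+\setminus E=B$. Adding the two bounds gives the claim.
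\end{proof}

\begin{lemma}\label{lem:measure}
Let $p\ge2$, and let $\mathbf a_i:\mathbb R^{i-1}\to\mathbb R^p$ be definable for $1\le i\le D$. Define the measurements $z(\mathbf x)\in\mathbb R^D$ of $\mathbf x\in\mathbb R^p$ successively by
\[
z_i=\langle\mathbf a_i(z_1,\dots,z_{i-1}),\mathbf x\rangle .
\]
Suppose that there is a definable $F\subseteq\mathbb R^D$ such that, for $\mathbf n\in\mathbb Z_{\ge0}^p$, we have $z(\mathbf n)\in F$ exactly when all entries of $\mathbf n$ are positive. Then $D\ge p$.
\end{lemma}

\begin{proof}
Suppose that $D<p$. For each $z$, choose a unit vector $\mathbf w(z)$ orthogonal to all $\mathbf a_i(z_1,\dots,z_{i-1})$. To make the choice Borel, take the first standard basis vector outside their span, project it onto the orthogonal complement, and normalize. Put
\[
\Phi_\tau(\mathbf x)=\mathbf x+\tau\,\mathbf w(z(\mathbf x)).
\]
Induction on $i$ gives $z_i(\Phi_\tau(\mathbf x))=z_i(\mathbf x)$. In particular, $\Phi_{-\tau}$ is the inverse of $\Phi_\tau$.

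The map $\Phi_\tau$ preserves volume. To see this, fix the values of $z_1,\dots,z_i$. This defines an affine subspace that $\Phi_\tau$ maps to itself. We show by downward induction on $i$ that $\Phi_\tau$ preserves Lebesgue measure on each such subspace. For $i=D$ it acts as a translation. For $i<D$, the function $z_{i+1}$ is affine on the subspace. If it is constant, the induction hypothesis applies directly. Otherwise its level sets are parallel hyperplanes, and Fubini's theorem applies. The case $i=0$ is the claim.

Let $S=z^{-1}(F)$ and $Q=S\cap[N,2N]^p$. The definable set $[1,\infty)^p\setminus S$ has no integer point, so Lemma~\ref{lem:thin} gives
\begin{equation}\label{eq:fat}
\vol(Q)=N^p-O(N^{p-1}).
\end{equation}
The sets $B_j=\{\mathbf x\in S:\mathbf x\ge0,\ x_j=0\}$ have no integer point either. Apply Lemma~\ref{lem:thin} to them in dimension $p-1$. It follows that $U=\bigcup_j(B_j+[-1,1]^p)$ has volume $O(N^{p-2})$ in any cube of side $O(N)$ centered at the origin.

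Let $\mathbf x\in Q$. Some coordinate of $\mathbf w(z(\mathbf x))$ has absolute value at least $p^{-1/2}$. Hence $\Phi_\tau(\mathbf x)$ lies on the boundary of the non-negative orthant for some $|\tau|\le2\sqrt p\,N$. This point has the same measurements as $\mathbf x$, so it lies in some $B_j$. Therefore $\Phi_\tau(\mathbf x)\in U$ for all $\tau$ in an interval of length two inside $I=[-2\sqrt p\,N-1,\,2\sqrt p\,N+1]$. By Fubini's theorem and volume preservation,
\[
2\vol(Q)\le\int_I\vol\big(\Phi_\tau(Q)\cap U\big)\,d\tau=O(N)\cdot O(N^{p-2}).
\]
This contradicts \eqref{eq:fat}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:trade}]
(a) Set all gates to $1/2$ and absorb this factor in the weights. One coordinate keeps the indicator of $u$, and one is an accumulator. The remaining $d-2$ coordinates handle up to $d-2$ rules in each block of $k$ layers.

At step $i$ of a block, the coordinate for the rule $r_1,\dots,r_k$ is overwritten by its sum over the incoming $r_i$-neighbors. At step $1$ we sum the indicator of $u$ instead. After $k$ steps, this coordinate counts the walks from $u$ labeled $r_1,\dots,r_k$. The first layer of the next block adds these counts to the accumulator. The score adds the accumulator and the last block's counts at $v$, so it is the total number of matches.

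(b) Let rule $i$ have the relations $r_{i,1},\dots,r_{i,k}$. Take all these relations distinct from each other, from $r_t$, and from an auxiliary relation $e$. There are $p=m(k-2)$ pairs $(i,j)$ with $1\le i\le m$ and $2\le j\le k-1$, and we may assume $p\ge2$. Given $\mathbf n\in\mathbb Z_{\ge0}^p$ and one \emph{selected} pair, build the following graph around a hub node $t$.
\begin{itemize}
\item For every pair $(i,j)$, add a path from $u$ through new nodes, labeled $r_{i,1},\dots,r_{i,j-2}$. For $j=2$ this path is just $u$. Add $n_{ij}$ \emph{twins}. Each twin receives an $r_{i,j-1}$-edge from the end of this path and sends an $r_{i,j}$-edge to $t$.
\item For the selected pair $(i,j)$, add a path from $t$ to $v$ with new inner nodes, labeled $r_{i,j+1},\dots,r_{i,k}$.
\item Add the target edge and an $e$-edge from $u$ to every non-target node. Add an $e$-edge to $v$ from every non-target node that is not a twin.
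\end{itemize}
Twins have label $(1,2)$ and the other non-target nodes have label $(1,1)$, so this is an input graph. Tracing a match backwards from $v$ shows that some rule holds exactly when $n_{ij}>0$ for the selected pair.

The embeddings of the twins depend on neither $\mathbf n$ nor the selection. At layer $l$, the hub receives from them the vector
\[
\sum_{(i,j)}n_{ij}\,\mathbf m_{ij}^l(\mathbf h_t^{l-1})\in\mathbb R^d,
\]
where the $\mathbf m_{ij}^l$ are fixed definable functions. Its only other incoming edge is from $u$, whose embeddings are fixed. So $\mathbf h_t^{l-1}$ is a definable function of the vectors received at earlier layers. The coordinates of these vectors are thus $dL$ measurements as in Lemma~\ref{lem:measure}, and they do not depend on the selection.

Add two more linear measurements of $\mathbf n$. The first is the number of twins. The second is the sum, over all twins, of the final embedding multiplied by the score's weight vector for the mean. For each selection, the non-twin nodes form a fixed finite graph, and twins send messages only to the hub. Hence the score is a definable function of these $dL+2$ measurements.

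Let $F$ be the set of measurement vectors for which the scores of all $p$ selections are non-zero. Then $z(\mathbf n)\in F$ exactly when all $n_{ij}$ are positive. Lemma~\ref{lem:measure} gives $dL+2\ge m(k-2)$.
\end{proof}

\end{document}
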